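\documentclass[a4paper,11pt]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Fitting an ellipsoid to every small subset of a random sample}
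\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $n$ is much larger than $d^2$, no centered ellipsoid passes through $n$ standard Gaussian vectors in $\R^d$. We ask how few of the vectors are enough to witness this. For $d^2\ll n\le e^{o(d)}$, we prove that with high probability the smallest subset lying on no centered ellipsoid has
\[
\Big(\frac{\log 3}{4}+o(1)\Big)\frac{d^2}{\log(n/d^2)}
\]
elements. All subsets that are smaller by a factor $1-\eps$ lie on ellipsoids of bounded condition number. The constant $(\log 3)/4$ is the large deviation rate for a GOE matrix to be positive definite. We also show that a subset of asymptotically minimal size can be found in polynomial time, in a single pass over the sample.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that an adversary inspects $n$ independent Gaussian vectors in $\R^d$, and picks $k$ of them. For which $k$ can we always pass a centered ellipsoid through the chosen points? If the choice is made without looking at the vectors, this is the ellipsoid fitting problem of \cite{SCPW12,SPW13}, whose threshold is now known to be $k\sim d^2/4$ \cite{MW26,CPTX26,KS26}. We determine how much the adversary gains by looking.

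Let $x_1,\cdots,x_n$ be i.i.d.\ with law $\cN(0,\Id/d)$. A matrix $\Sigma\succeq0$ \emph{fits} a set $U\subseteq[n]$ if $x_i^\top\Sigma x_i=1$ for all $i\in U$. We call $U$ an \emph{obstruction} if no such matrix exists, and we write $K(n,d)$ for the smallest size of an obstruction. Throughout the paper,
\begin{equation}\label{eq:regime}
\theta\coloneqq\frac{\log3}{4},\qquad L\coloneqq\log\frac{n}{d^2},\qquad\text{and we let }d\to\infty\text{ with }L\to\infty\text{ and }L/d\to0.
\end{equation}
Our main result is that $K(n,d)\sim\theta d^2/L$ in this whole range.

\begin{theorem}[The smallest obstruction]\label{thm:main}
There is a universal constant $C>0$ such that, for every fixed $\eps\in(0,1)$, the following holds with probability $1-o(1)$ in the regime of eq.~\eqref{eq:regime}.
\begin{itemize}
\item[$(i)$] Every $U\subseteq[n]$ with $|U|\le(1-\eps)\theta d^2/L$ is fitted by some $\Sigma\succ0$ with $\lambda_{\max}(\Sigma)\le C\eps^{-2}\lambda_{\min}(\Sigma)$.
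\item[$(ii)$] There is an obstruction of size at most $(1+\eps)\theta d^2/L$. It is found by a randomized algorithm which reads the points in order, keeps or discards each of them on the spot, and uses $O(nd^2)+\mathrm{poly}(d)$ operations\footnote{We count operations on real numbers, and regard the diagonalization of a $d\times d$ matrix as taking $\mathrm{poly}(d)$ of them.}.
\end{itemize}
\end{theorem}

\noindent
For instance, among $d^3$ Gaussian points, any $0.27\,d^2/\log d$ lie on a centered ellipsoid, while some $0.28\,d^2/\log d$ do not.

\medskip\noindent
\textbf{Where the constant comes from --}
There are about $e^{kL}$ subsets of size $k$, and a matrix from the Gaussian orthogonal ensemble (GOE) is positive definite with probability about $e^{-\theta d^2}$ \cite{DM08}. The transition occurs when the two exponents are equal. One cannot prove this by counting obstructions, because a fixed set of $k>d$ points is an obstruction with probability at least $e^{-Cd\log d}$. Indeed, with such a probability one of the points has norm below $d^{-3}$ and lies inside the symmetric convex hull of $d$ others. The expected number of obstructions thus diverges far below $K(n,d)$. Part of our task is to show that configurations of this kind are absent from the sample.

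\subsection{Motivation and related literature}

As observed in \cite{BMMP24}, if the points lie on an ellipsoid then no $x_i$ is interior to the convex hull of $(\pm x_j)_{j\ne i}$. The first property is lost at a quadratic number of points, whereas the second survives up to an exponential number. The quantity $K(n,d)$ describes what remains of ellipsoid fitting in between. It is almost surely at least $d+1$, since linearly independent points can always be fitted. It equals $d+1$ as soon as the second property fails, since some $x_i$ is then a combination of $d$ other points with coefficients of $\ell_1$ norm less than $1$.

\medskip\noindent
\textbf{Fitting the whole sample --}
The problem arose in the study of diagonal plus low-rank decompositions \cite{SCPW12,SPW13}. Feasibility for $n\le d^2/C$ was established in \cite{BMMP24,HKPX23,TW23}, and the constant $1/4$ was obtained for an approximate version in \cite{BM23}. The exact threshold was then proven in three independent works \cite{MW26,CPTX26,KS26}. These results give $K(n,d)\le(1/4+o(1))d^2$, and show that \emph{most} subsets below this size can be fitted. To our knowledge, the question of fitting \emph{all} subsets has not been considered before, even at the level of the order of magnitude.

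\medskip\noindent
\textbf{Weak and strong thresholds --}
The distinction between most subsets and all subsets is familiar from the neighborliness of random polytopes, where Donoho and Tanner \cite{DT09} speak of weak and strong thresholds. In this language, Theorem~\ref{thm:main} gives the strong threshold for ellipsoid fitting. In other random selection problems, such as finding a submatrix with a large average \cite{GL18}, the known efficient algorithms miss the optimum by a constant factor. Here there is no such gap.

\medskip\noindent
\textbf{Comparison of the techniques --}
For part $(i)$ we split a dual vector into a sparse head and a flat tail, as in \cite{MW26}. Lower bounds on nuclear norms, obtained by revealing the data sequentially, also appear in \cite{KS26}. Those works have $n=\Theta(d^2)$, and compare the typical value of an optimization problem with its Gaussian counterpart. We need instead the exact exponent of an event of probability $e^{-\Theta(d^2)}$, for sums of only $\omega(d)$ rank-one matrices. This is far fewer than the $\omega(d^3)$ terms that a Wishart matrix needs to approach the GOE in total variation \cite{BDER16}, so we prove a one-sided comparison of densities. Our net is built by random rounding, see e.g.\ \cite{Liv21}.

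Part $(ii)$ combines two known principles. By rejection sampling, $e^L$ candidates suffice to simulate a law of relative entropy about $L$ \cite{HJMR10}. And a Brownian motion can be steered to a given law at an energy cost equal to the relative entropy of that law \cite{Fol85,Leh13}. We use a discrete version of the second principle which acts only on eigenvalues.

\subsection{The dual semidefinite program}

In \cite{BMMP24}, the dual of ellipsoid fitting is phrased as a balancing problem: one looks for weights $y$ with $\sum_iy_i=0$ such that $\sum_iy_ix_ix_i^\top$ is definite. We obtain Theorem~\ref{thm:main} by finding the sparsest such balancing. Let
\[
W_i\coloneqq\sqrt d\,\Big(x_ix_i^\top-\frac{\Id}{d}\Big),\qquad M(y)\coloneqq\sum_{i=1}^ny_iW_i.
\]
We write $A=A_+-A_-$ for the decomposition of a symmetric matrix into its positive and negative parts, and $\|A\|_*=\Tr A_++\Tr A_-$ for its nuclear norm. A vector is $k$-sparse if it has at most $k$ nonzero entries.

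\begin{theorem}[Sparse balancing]\label{thm:dual}
There is a universal constant $c>0$ such that, for every fixed $\eps\in(0,1)$, the following holds with probability $1-o(1)$ in the regime of eq.~\eqref{eq:regime}.
\begin{itemize}
\item[$(i)$] Every $(1-\eps)\theta d^2/L$-sparse $y\in\R^n$ satisfies $\Tr M(y)_-\ge c\eps^2\|M(y)\|_*$.
\item[$(ii)$] An algorithm as in Theorem~\ref{thm:main} returns a $(1+\eps)\theta d^2/L$-sparse $y\in\R^n$ such that $\sum_iy_i=0$ and $\sum_iy_ix_ix_i^\top\succ0$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} --]
Let $\eta\coloneqq c\eps^2$, and let $|U|\le(1-\eps)\theta d^2/L$. Suppose that the compact convex set $\{(\Tr[W_iS])_{i\in U}:\eta\Id\preceq S\preceq\Id\}$ does not contain $0$. By separation, some $y$ supported on $U$ satisfies
\[
0<\min_{\eta\Id\preceq S\preceq\Id}\Tr[M(y)S]=\eta\Tr M(y)_+-\Tr M(y)_-,
\]
which contradicts Theorem~\ref{thm:dual}$(i)$. Hence some $S$ with $\eta\Id\preceq S\preceq\Id$ has $x_i^\top Sx_i=\Tr[S]/d$ for all $i\in U$, and we take $\Sigma=dS/\Tr S$.

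Now let $y$ be as in Theorem~\ref{thm:dual}$(ii)$. A matrix $\Sigma\succeq0$ fitting its support would be nonzero, and we would get $0<\Tr[\Sigma\sum_iy_ix_ix_i^\top]=\sum_iy_i=0$. The support of $y$ is thus an obstruction.
\end{proof}

\section{Proof of Theorem~\ref{thm:dual}}\label{sec:proof}

\noindent
\textbf{Notation --}
The letters $c,C$ stand for positive universal constants, not always the same. The parameters $\eps,\delta,\kappa,R,h,Q$ stay fixed as $d\to\infty$, and inequalities are claimed for $d$ large enough. The space $\Sd$ of symmetric $d\times d$ matrices has dimension $N\coloneqq d(d+1)/2$ and inner product $\langle A,B\rangle=\Tr[AB]$. We denote by $\lambda(A)\in\R^d$ the increasing list of eigenvalues of $A$. The letter $Z$ always denotes a GOE matrix, with law $\gamma$ and density $\varphi(A)=\varphi(0)e^{-d\|A\|_F^2/4}$. Its coordinates in an orthonormal basis of $\Sd$ are i.i.d.\ $\cN(0,2/d)$, and its limiting spectrum is $[-2,2]$.

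\medskip
Part $(i)$ is proven in Sections~\ref{subsec:flat} and \ref{subsec:net}, and part $(ii)$ in Sections~\ref{subsec:select} and \ref{subsec:end}. The lemmas are proven in Section~\ref{sec:aux}.

\subsection{Large deviations of flat sums}\label{subsec:flat}

The value of $\theta$ enters only through the following result. The constant was computed in \cite{DM08}, and we refer to \cite{BAG97,BG13} for the rigorous theory of such asymptotics.

\begin{proposition}[\cite{DM08,BG13}]\label{prop:DM}
We have $\PP[Z\succeq0]=\exp\{-(\theta+o(1))d^2\}$.
\end{proposition}

\noindent
The map $A\mapsto\Tr A_-=\max_{0\preceq S\preceq\Id}\langle-A,S\rangle$ is convex, and $1$-Lipschitz for the nuclear norm. We consider the convex sets
\[
\cP_\delta\coloneqq\{A\in\Sd:\Tr A_-\le\delta d\}.
\]
The rate $\theta$ changes little if we replace the positive cone by $\cP_\delta$, or shift by a matrix of small trace.

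\begin{lemma}[Stability of the rate]\label{lemma:stable}
Let $\delta>0$. For all $H\in\Sd$ with $\Tr H\le\delta d$,
\[
\PP[H+Z\in\cP_\delta]\le\exp\{-(\theta-C\sqrt\delta)d^2\}.
\]
\end{lemma}

\noindent
We say that $v\in\R^n$ is \emph{$\kappa$-flat} if $\|v\|_2=1$ and $\|v\|_\infty\le\kappa^2/\sqrt d$. The next lemma transfers large deviation upper bounds from $Z$ to $M(v)$.

\begin{lemma}[Comparison with the GOE]\label{lemma:compare}
Let $\kappa\in(0,1/4]$, and let $v$ be deterministic and $\kappa$-flat. For every Borel set $\cE\subseteq\Sd$,
\[
\PP[M(v)\in\cE]\le e^{C\kappa d^2}\Big(\PP\Big[\inf_{A\in\cE}\|Z-A\|_*\le C\kappa d\Big]+e^{-d^2}\Big).
\]
\end{lemma}

\noindent
If $\cE=\cP_\delta-H$ and $\delta\ge\kappa$, the event on the right-hand side implies that $H+Z\in\cP_{(C+1)\delta}$. Lemma~\ref{lemma:stable} then gives the following bound, which is trivial for $\delta>1$.

\begin{corollary}\label{cor:flat}
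Let $\kappa\in(0,1/4]$ and $\delta\ge\kappa$. For all deterministic $\kappa$-flat $v$ and $H\in\Sd$ with $\Tr H\le\delta d$,
\[
\PP[H+M(v)\in\cP_\delta]\le\exp\{-(\theta-C\sqrt\delta)d^2\}.
\]
\end{corollary}

\subsection{Reducing to a net}\label{subsec:net}

Let $k\coloneqq\lfloor(1-\eps)\theta d^2/L\rfloor$. By eq.~\eqref{eq:regime}, we have $k=\omega(d)$, $k=o(d^2)$ and $\log n=o(d)$. Moreover,
\begin{equation}\label{eq:entropy}
\log\binom nk\le k\Big(L+\log\frac{ed^2}{k}\Big)\le(1-\eps)\theta d^2+o(d^2).
\end{equation}
Let $r\coloneqq\lfloor d/10\rfloor$, and let $\sigma(y)$ be the sum of the $r$ largest values of $|y_i|$. An $Rd$-sparse vector, with $R\ge1$, satisfies $\|y\|_1\le11R\,\sigma(y)$.

\begin{lemma}[Three uniform estimates]\label{lemma:events}
Fix an integer $R\ge2$. There is a deterministic $\zeta=o(1)$ such that the following events have probability $1-o(1)$.
\begin{itemize}
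\item[$E_1$:] $|\Tr W_i|\le\zeta\sqrt d$ and $\|W_i\|_*\le3\sqrt d$ for all $i\in[n]$.
\item[$E_2$:] $\|M(y)\|_*\le Cd\|y\|_2$ for all $k$-sparse $y$.
\item[$E_3$:] $\|M(y)\|_*\ge\frac12\sqrt d\,\sigma(y)$ for all $Rd$-sparse $y$.
\end{itemize}
\end{lemma}

\noindent
The event $E_3$ excludes the small configurations mentioned in the introduction. It will be important that its constant does not depend on $R$.

We now prove part $(i)$. Fix $\kappa\in(0,1/4]$, and a large $R=R(\kappa)$ to be chosen below. Assume that $E_1,E_2,E_3$ hold, and that some $k$-sparse $y$ satisfies
\begin{equation}\label{eq:bad}
\Tr M(y)_-<\kappa\|M(y)\|_*.
\end{equation}
In particular $y\ne0$. To lighten the notation, we index its entries so that $|y_1|\ge|y_2|\ge\cdots$. We write $y=y_{\le j}+y_{>j}$ for the split after the first $j$ entries, and set $\rho_j\coloneqq\|y_{>j}\|_2$.

\medskip\noindent
\textbf{The head is controlled by the tail --}
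Since $\|A\|_*=\Tr A+2\Tr A_-$, eq.~\eqref{eq:bad} implies $\|M(y)\|_*\le2\Tr M(y)$. We bound the trace of $M(y_{\le Rd})$ by $E_1$, and that of $M(y_{>Rd})$ by $E_2$:
\[
\|M(y)\|_*\le22R\zeta\sqrt d\,\sigma(y)+Cd\rho_{Rd}.
\]
On the other hand, $E_3$ and $E_2$ give
\[
\tfrac12\sqrt d\,\sigma(y)\le\|M(y_{\le Rd})\|_*\le\|M(y)\|_*+Cd\rho_{Rd}.
\]
As $R\zeta\to0$, these two inequalities imply, with $C$ independent of $R$,
\begin{equation}\label{eq:head}
\sigma(y)\le C\sqrt d\,\rho_{Rd},\qquad\|M(y)\|_*\le Cd\rho_{Rd}.
\end{equation}
In particular $\rho_{Rd}>0$.

\medskip\noindent
\textbf{Finding a flat tail --}
By eq.~\eqref{eq:head}, $|y_r|\le\sigma(y)/r\le C\rho_{Rd}/\sqrt d$. Hence $\rho_r^2\le\rho_{Rd}^2+Rd\,y_r^2\le CR\rho_{Rd}^2$, and
\[
\sum_{j=r}^{Rd-1}\frac{y_{j+1}^2}{\rho_j^2}=\sum_{j=r}^{Rd-1}\Big(1-\frac{\rho_{j+1}^2}{\rho_j^2}\Big)\le\sum_{j=r}^{Rd-1}\log\frac{\rho_j^2}{\rho_{j+1}^2}\le\log(CR).
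\]
We choose $R$ such that $\log(CR)/(R-1)\le\kappa^4/16$. Then some $j<Rd$ has $|y_{j+1}|\le\kappa^2\rho_j/(4\sqrt d)$. We rescale $y$ so that $\rho_j=1$. Since $\rho_{Rd}\le1$, eqs.~\eqref{eq:bad} and \eqref{eq:head} yield
\begin{equation}\label{eq:normalized}
\|y_{\le j}\|_1\le CR\sqrt d,\qquad\|y_{>j}\|_2=1,\qquad\|y_{>j}\|_\infty\le\frac{\kappa^2}{4\sqrt d},\qquad M(y)\in\cP_{C\kappa}.
\end{equation}

\medskip\noindent
\textbf{Rounding --}
Let $\cF$ be the deterministic set of pairs $(u,v)\in\R^n\times\R^n$ whose supports are disjoint and have total size at most $k$, and such that:
\begin{itemize}
\item $u$ is $Rd$-sparse, with entries in $d^{-2}\ZZ\cap[-d,d]$;
\item $v$ has entries in $(\kappa/\sqrt k)\ZZ$, with $1/2\le\|v\|_2\le2$ and $\|v\|_\infty\le\kappa^2/(2\sqrt d)$.
\end{itemize}
By comparing volumes, a ball of radius $2\sqrt k/\kappa$ contains at most $(C/\kappa)^k$ points of $\ZZ^k$. Therefore
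\begin{equation}\label{eq:net}
|\cF|\le\binom nk2^k(3d^3)^{Rd}(C/\kappa)^k=\binom nke^{o(d^2)}.
\end{equation}
We obtain $u$ by rounding the entries of $y_{\le j}$ towards zero in $d^{-2}\ZZ$. By $E_1$ and eq.~\eqref{eq:normalized}, we have $\|M(y_{\le j}-u)\|_*=o(1)$ and $|\Tr M(u)|=o(d)$.

We obtain $v$ by rounding each nonzero entry of $y_{>j}$ to a neighboring point of $(\kappa/\sqrt k)\ZZ$, independently at random and without bias. Averaging over the rounding only, and using $E_1$,
\[
\EE\|M(y_{>j}-v)\|_*^2\le d\,\EE\|M(y_{>j}-v)\|_F^2\le d\kappa^2\max_i\|W_i\|_F^2\le9\kappa^2d^2.
\]
We fix an outcome with $\|M(y_{>j}-v)\|_*\le3\kappa d$. Since $\|y_{>j}-v\|_2\le\kappa$ and $\|y_{>j}-v\|_\infty\le\kappa/\sqrt k=o(d^{-1/2})$, the pair $(u,v)$ belongs to $\cF$. It satisfies
\begin{equation}\label{eq:netevent}
\Tr M(u)\le\kappa d\qquad\text{and}\qquad M(u)+M(v)\in\cP_{C\kappa}.
\end{equation}

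\medskip\noindent
\textbf{The union bound --}
For a fixed $(u,v)\in\cF$, the matrices $M(u)$ and $M(v)$ are independent, and $v/\|v\|_2$ is $\kappa$-flat. We condition on $M(u)$ and apply Corollary~\ref{cor:flat} with $H=M(u)/\|v\|_2$. This shows that eq.~\eqref{eq:netevent} has probability at most $\exp\{-(\theta-C\sqrt\kappa)d^2\}$. By eqs.~\eqref{eq:entropy} and \eqref{eq:net}, the probability that some $k$-sparse $y$ satisfies eq.~\eqref{eq:bad} is at most
\[
\PP[(E_1\cap E_2\cap E_3)^c]+\exp\{-(\eps\theta-C\sqrt\kappa-o(1))d^2\}.
\]
This is $o(1)$ for $\kappa=c\eps^2$, which proves part $(i)$.

\subsection{Selecting points to steer the spectrum}\label{subsec:select}

For part $(ii)$, we let the algorithm read an infinite i.i.d.\ sequence $(x_i)$, and check afterwards that it stops before time $n$. Its basic step produces a GOE matrix with a prescribed drift $V$. The number of points it keeps is essentially the relative entropy $d\|V\|_F^2/4$ of $V+Z$ with respect to $Z$, divided by $L$.

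\begin{lemma}[Selecting a batch]\label{lemma:select}
Fix $\eps>0$. Let $V\in\Sd$ be deterministic with $\|V\|_\op=O(1)$, and let $m\le d^2$ be an even integer such that
\[
m/d\to\infty\qquad\text{and}\qquad mL\ge(1+\eps)\frac d4\|V\|_F^2.
\]
There is a randomized rule which reads $o(n)$ points in expectation, and keeps or discards each of them on the spot in $O(d^2)$ operations, after a preprocessing of $V$ in time $\mathrm{poly}(d)$. It keeps $m/2$ points with sign $s_i=1$ and $m/2$ points with sign $s_i=-1$. Its output can be coupled with a GOE matrix $Z$ so that
\[
\Big\|\frac1{\sqrt m}\sum_{i\ \mathrm{kept}}s_iW_i-V-Z\Big\|_\op\to0\quad\text{in probability.}
\]
\end{lemma}

\noindent
\textbf{Remark --}
A single batch with $V=(2+\eps)\Id$ selects points according to their lengths, and already gives an obstruction of size $(1+O(\eps))d^2/L$. To bring the constant down from $1$ to $\theta$, we use many batches, each adapted to the eigenvectors of the sum built so far. The next lemma provides the spectra that these sums will follow.

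\begin{lemma}[A path of spectra]\label{lemma:path}
Fix $\eps\in(0,1)$. There are $h,b>0$ and an integer $Q\ge2$, depending only on $\eps$, and deterministic vectors $\ell_0,\cdots,\ell_{Q+1}\in[-C,C]^d$, with the following properties.
\begin{itemize}
\item[$(a)$] $\|\lambda(Z)-\ell_{Q+1}\|_\infty\to0$ in probability.
\item[$(b)$] For $1\le j\le Q$, $\big\|\lambda\big(e^{-h}\Diag(\ell_{j-1})+\sqrt{1-e^{-2h}}\,Z\big)-\ell_j\big\|_\infty\to0$ in probability.
\item[$(c)$] All entries of $\ell_1$ are at least $b/2-o(1)$.
\item[$(d)$] The vectors $v_j\coloneqq(\ell_{j-1}-\ell_{j+1})/\sqrt{e^{2h}-1}$ satisfy $\frac d4\sum_{j=1}^Q\|v_j\|_2^2\le(1+\eps+o(1))\theta d^2$.
\end{itemize}
Moreover, with probability $1-o(1)$, a randomized algorithm computes all the $\ell_j$ up to an error $o(1)$ in $\|\cdot\|_\infty$, in time $\mathrm{poly}(d)$.
\end{lemma}

\noindent
Errors of size $o(1)$ in $\|\cdot\|_\infty$ do not affect $(a)$--$(d)$. The approximations are computed before any point is read, so we condition on them and keep the notation $\ell_j$.

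\subsection{Ending the proof}\label{subsec:end}

Set $v_{Q+1}\coloneqq0$. For $1\le j\le Q+1$, let $m_j$ be the smallest even integer such that
\[
m_jL\ge(1+\eps)\frac d4\|v_j\|_2^2+\frac{\eps\theta d^2}{Q+1}.
\]
By eq.~\eqref{eq:regime}, the pair $(\Diag(v_j),m_j)$ satisfies the hypotheses of Lemma~\ref{lemma:select}. We construct matrices $Y_{Q+1},Y_Q,\cdots,Y_1$, in this order, such that
\begin{equation}\label{eq:induction}
\|\lambda(Y_j)-\ell_j\|_\infty\to0\quad\text{in probability.}
\end{equation}
The matrix $Y_{Q+1}$ is the normalized sum produced by Lemma~\ref{lemma:select} with $V=0$ and $m=m_{Q+1}$. It satisfies eq.~\eqref{eq:induction} by $(a)$ and Weyl's inequality.

Given $Y_{j+1}$, write $Y_{j+1}=O\Diag(\lambda(Y_{j+1}))O^\top$ with $O$ orthogonal. Conditionally on the past, the rotated unread points $O^\top x_i$ are i.i.d.\ $\cN(0,\Id/d)$. We apply Lemma~\ref{lemma:select} to them, with $V=\Diag(v_j)$ and $m=m_j$, and we set
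\[
Y_j\coloneqq e^{-h}Y_{j+1}+\sqrt{\frac{1-e^{-2h}}{m_j}}\sum_{i\ \mathrm{kept}}s_iW_i,
\]
the sum being over the new batch. Up to errors that vanish in probability in operator norm,
\[
O^\top Y_jO\approx e^{-h}\Diag(\ell_{j+1})+\sqrt{1-e^{-2h}}\,\big(\Diag(v_j)+Z\big)=e^{-h}\Diag(\ell_{j-1})+\sqrt{1-e^{-2h}}\,Z.
\]
By $(b)$, $Y_j$ satisfies eq.~\eqref{eq:induction}.

Property $(c)$ now shows that $Y_1\succ0$ with probability $1-o(1)$. By construction $Y_1=M(y)$, where $y$ is supported on the kept points and sums to zero on each batch. Thus $\sum_iy_i=0$, and $\sum_iy_ix_ix_i^\top=Y_1/\sqrt d\succ0$. By $(d)$, the support of $y$ has size
\[
\sum_{j=1}^{Q+1}m_j\le\big((1+\eps)^2+\eps+o(1)\big)\frac{\theta d^2}{L}\le(1+5\eps)\frac{\theta d^2}{L}.
\]
The $Q+1$ batches read $o(n)$ points in expectation, hence at most $n$ points with probability $1-o(1)$. Each batch requires $\mathrm{poly}(d)$ operations of preparation, and each point $O(d^2)$ operations. Replacing $\eps$ by $\eps/5$ gives part $(ii)$, and completes the proof of Theorem~\ref{thm:dual}. \qed

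\section{Auxiliary proofs}\label{sec:aux}

\subsection{Spectral changes of variables}

Let $\psi:\R\to\R$ be $C^1$ with $\psi'>0$. The map $A\mapsto\psi(A)$ is injective and $C^1$ on $\Sd$. By the Daleckii--Krein formula \cite[Section V.3]{Bha97}, its Jacobian at a matrix with eigenvalues $(a_i)$ is
\[
J_\psi(A)=\prod_{i\le j}\frac{\psi(a_i)-\psi(a_j)}{a_i-a_j},
\]
where a factor with $a_i=a_j$ means $\psi'(a_i)$. Each factor is an average of $\psi'$ between $a_i$ and $a_j$, and each index appears in $d$ factors. Consequently, for $\alpha,\beta\ge0$:
\begin{align}
\psi'(a)\le e^{\alpha+\beta a^2}\ \text{ for all }a&\quad\Longrightarrow\quad J_\psi(A)\le\exp\{\alpha d^2+\beta d\|A\|_F^2\},\label{eq:jacup}\\
\psi'(a)\ge e^{-\beta a_-}\ \text{ for all }a&\quad\Longrightarrow\quad J_\psi(A)\ge\exp\{-\beta d\Tr A_-\}.\label{eq:jaclow}
\end{align}
We will also use the ball $\cB\coloneqq\{A\in\Sd:\|A\|_F^2\le16d\}$. Since $d\|Z\|_F^2/2$ has law $\chi^2_N$, the Chernoff bound gives
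\begin{equation}\label{eq:ball}
\gamma(\cB^c)\le2^{N/2}e^{-2d^2}\le e^{-d^2}.
\end{equation}

\subsection{Proof of Lemma~\ref{lemma:stable}}

We may assume $\delta\le1$. By Pr\'ekopa's theorem, the function $H\mapsto\PP[H+Z\in\cP_\delta]$ is log-concave. It is also invariant under orthogonal conjugation. The matrix $(\Tr H/d)\Id$ is the average of the $d$ conjugates of $H$ obtained by permuting its eigenvalues cyclically. Therefore
\[
\PP[H+Z\in\cP_\delta]\le\PP[(\Tr H/d)\Id+Z\in\cP_\delta]\le\gamma(\cP_{2\delta}).
\]
Let $s\coloneqq\sqrt\delta$. Define $\psi(a)\coloneqq a+2s$ for $a\ge-s$, and $\psi(a)\coloneqq se^{(a+s)/s}$ for $a<-s$. This function is $C^1$ and positive, with $\psi'(a)\ge e^{-a_-/s}$ and $\psi(a)\le|a|+2s$. For $A\in\cP_{2\delta}\cap\cB$, eq.~\eqref{eq:jaclow} gives $J_\psi(A)\ge e^{-2sd^2}$, and
\[
\|\psi(A)\|_F^2\le(\|A\|_F+2s\sqrt d)^2\le\|A\|_F^2+20sd.
\]
Since $\psi(A)\succ0$, we get
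\[
\PP[Z\succeq0]\ge\int_{\cP_{2\delta}\cap\cB}\varphi(\psi(A))J_\psi(A)\,\mathrm dA\ge e^{-7sd^2}\gamma(\cP_{2\delta}\cap\cB).
\]
The lemma follows from Proposition~\ref{prop:DM} and eq.~\eqref{eq:ball}. \qed

\subsection{Proof of Lemma~\ref{lemma:compare}}

Write $M=M(v)$, $g_i\coloneqq\sqrt d\,x_i$, $t_i\coloneqq\sqrt d\,v_i$ and $\tau\coloneqq\kappa^2$. Then $|t_i|\le\tau$, $\sum_it_i^2=d$, and for $T\in\Sd$,
\[
\frac d2\langle T,M\rangle=\sum_i\frac{t_i}2\big(g_i^\top Tg_i-\Tr T\big).
\]

\noindent
\textbf{Tilting --}
Let $\|T\|_\op\le1/\kappa$, so that $\|t_iT\|_\op\le\kappa$. We have
\begin{equation}\label{eq:mgfT}
\Lambda(T)\coloneqq\log\EE e^{\frac d2\langle T,M\rangle}=-\frac12\sum_i\Tr\big[\log(\Id-t_iT)+t_iT\big]\le(1+2\kappa)\frac d4\|T\|_F^2.
\end{equation}
Let $\PP_T$ be the measure with density $e^{\frac d2\langle T,M\rangle-\Lambda(T)}$ with respect to $\PP$. Under $\PP_T$, the $g_i$ are independent centered Gaussian vectors, with covariances $\Gamma_i=(\Id-t_iT)^{-1}\succeq\Id/(1+\kappa)$.

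\medskip\noindent
\textbf{Bounding the tilted density --}
For $\xi\in\Sd$, the singular values of $\Gamma_i^{1/2}\xi\Gamma_i^{1/2}$ are at least those of $\xi/(1+\kappa)$. By concavity, $\log(1+t_i^2z)\ge(t_i^2/\tau^2)\log(1+\tau^2z)$ for $z\ge0$. Hence
\[
\Big|\EE_Te^{\mathrm i\frac d2\langle\xi,M\rangle}\Big|=\prod_i\det\Big(\Id+t_i^2\big(\Gamma_i^{1/2}\xi\Gamma_i^{1/2}\big)^2\Big)^{-1/4}\le\det\Big(\Id+\frac{\tau^2\xi^2}{(1+\kappa)^2}\Big)^{-d/(4\tau^2)}.
\]
To integrate this bound, we substitute $\xi=(1+\kappa)\psi_0(B)$, with $\psi_0(a)\coloneqq ae^{\tau^2a^2/2}$. The inequality $1+ze^z\ge e^z$ shows that the right-hand side is at most $e^{-d\|B\|_F^2/4}$. Moreover $\psi_0'(a)\le e^{3\tau^2a^2/2}$, so eq.~\eqref{eq:jacup} gives
\[
\int\Big|\EE_Te^{\mathrm i\frac d2\langle\xi,M\rangle}\Big|\,\mathrm d\xi\le(1+\kappa)^N\int e^{-(1-6\tau^2)d\|B\|_F^2/4}\,\mathrm dB\le e^{C\kappa d^2}\int e^{-d\|\xi\|_F^2/4}\,\mathrm d\xi.
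\]
The last integrand equals $\EE e^{\mathrm i\frac d2\langle\xi,Z\rangle}$. By Fourier inversion, $M$ has under $\PP_T$ a continuous density bounded by $e^{C\kappa d^2}\varphi(0)$. Undoing the tilt, its continuous density $f$ under $\PP$ satisfies
\begin{equation}\label{eq:density}
f(A)\le e^{C\kappa d^2}\varphi(0)\exp\Big\{\Lambda(T)-\frac d2\langle T,A\rangle\Big\}\qquad\text{for all }A\in\Sd\text{ and }\|T\|_\op\le1/\kappa.
\end{equation}

\noindent
\textbf{Correcting the tails --}
The tails of $M$ are not Gaussian, so we contract its large eigenvalues. Let $\psi(a)\coloneqq(1+3\kappa)a(1+\kappa|a|)$, a $C^1$ diffeomorphism of $\R$. Given $B\in\Sd$, we apply eq.~\eqref{eq:density} with
\[
A=\psi(B),\qquad T=B(\Id+\kappa|B|)^{-1}.
\]
Then $\|T\|_\op\le1/\kappa$, $\|T\|_F\le\|B\|_F$ and $\langle T,A\rangle=(1+3\kappa)\|B\|_F^2$. Together with eq.~\eqref{eq:mgfT}, this gives
\[
f(\psi(B))\le e^{C\kappa d^2}\varphi(0)\exp\Big\{-(1+4\kappa)\frac d4\|B\|_F^2\Big\}.
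\]
Since $\psi'(a)=(1+3\kappa)(1+2\kappa|a|)\le e^{4\kappa+\kappa a^2}$, eq.~\eqref{eq:jacup} shows that $f(\psi(B))J_\psi(B)\le e^{C\kappa d^2}\varphi(B)$. The left-hand side is the density of $\psi^{-1}(M)$, so
\[
\PP[M\in\cE]\le e^{C\kappa d^2}\,\PP[\psi(Z)\in\cE].
\]
Finally, if $Z\in\cB$ then $\|\psi(Z)-Z\|_*\le3\kappa\|Z\|_*+2\kappa\|Z\|_F^2\le44\kappa d$. We conclude with eq.~\eqref{eq:ball}. \qed

\subsection{Proof of Lemma~\ref{lemma:events}}

Let $S\in\Sd$ be deterministic with $\|S\|_\op\le1$. Since $-\log(1-z)-z\le z^2$ for $|z|\le1/2$, we have
\begin{equation}\label{eq:mgf}
\log\EE\exp\Big\{\frac{t\sqrt d}2\langle S,W_i\rangle\Big\}\le\frac{t^2d}2\qquad\text{for }|t|\le\frac12.
\end{equation}
Taking $t=\pm\delta/2$ gives, for $\delta\in(0,1]$,
\begin{equation}\label{eq:tail}
\PP\big[|\langle S,W_i\rangle|>\delta\sqrt d\big]\le2e^{-\delta^2d/8}.
\end{equation}

\noindent
\textbf{The event $E_1$ --}
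We use eq.~\eqref{eq:tail} with $S=\Id$ and $\delta=\zeta\coloneqq4\sqrt{(\log n)/d}$, and a union bound. This proves the bound on $\Tr W_i=\sqrt d(\|x_i\|_2^2-1)$. It implies $\|W_i\|_*\le\sqrt d(\|x_i\|_2^2+1)\le3\sqrt d$.

\medskip\noindent
\textbf{The event $E_2$ --}
For $|U|=k$, let $\mathcal Y_U$ be the set of $y$ supported on $U$ with $\|y\|_2\le1$ and $\|y\|_\infty\le d^{-1/2}$. For $y\in\mathcal Y_U$, eq.~\eqref{eq:mgf} with $t=\sqrt d\,y_i/2$ gives
\[
\PP[\langle S,M(y)\rangle\ge zd]\le\exp\{-zd^2/4+d^2/8\}\qquad\text{for all }z>0.
\]
The symmetric convex bodies $\mathcal Y_U$ and $\{\|S\|_\op\le1\}$ have $(1/4)$-nets, for the norms that they define, of sizes at most $9^k$ and $9^N$. The supremum of the bilinear form $\langle S,M(y)\rangle$ is at most twice its maximum over these nets. As $\binom nk9^{k+N}\le e^{Cd^2}$, with probability $1-o(1)$ we have $\|M(y)\|_*\le Cd$ on all the sets $\mathcal Y_U$. For a general $k$-sparse unit vector, the entries larger than $d^{-1/2}$ in absolute value have $\ell_1$ norm at most $\sqrt d$. On $E_1$, they contribute at most $3d$.

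\medskip\noindent
\textbf{The event $E_3$ --}
We add the terms of $M(y)$ one by one, in decreasing order of weight. We will show that the nuclear norm grows during the first $r$ steps, and decreases little afterwards.

Let $\delta\coloneqq1/(500R)$. A \emph{word} of length $j$ is a sequence $(i_t,a_t)_{t\le j}$, with distinct $i_t\in[n]$ and with $a_t\in d^{-2}\ZZ\cap[-1,1]$. There are at most $(3nd^2)^j$ such words. Given a word, let
\[
P_t\coloneqq\sum_{s\le t}a_sx_{i_s}x_{i_s}^\top,\qquad H_t\coloneqq\frac1{\sqrt d}\sum_{s\le t}a_sW_{i_s}=P_t-\frac1d\Big(\sum_{s\le t}a_s\Big)\Id.
\]
Let $\Pi_t$ be the orthogonal projector onto $\ker P_t$. With the convention $\sgn(0)=0$, define
\[
S_t\coloneqq\begin{cases}\sgn(P_{t-1})+\sgn(a_t)\Pi_{t-1}&\text{if }t\le r,\\ \sgn(H_{t-1})&\text{if }t>r,\end{cases}\qquad\xi_t\coloneqq\frac{\langle S_t,W_{i_t}\rangle}{\sqrt d}=x_{i_t}^\top S_tx_{i_t}-\frac{\Tr S_t}d.
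\]
We call step $t$ \emph{bad} if $|\xi_t|>\delta$. The matrix $S_t$ has norm at most $1$, and depends on the sample only through $x_{i_1},\cdots,x_{i_{t-1}}$. By eq.~\eqref{eq:tail}, given these points, step $t$ is bad with probability at most $2e^{-\delta^2d/8}$. The probability that, for some $j$, some word of length $j$ has more than $\delta j$ bad steps is thus at most
\[
\sum_{j\ge1}(3nd^2)^j\,2^j\big(2e^{-\delta^2d/8}\big)^{\delta j}\le\sum_{j\ge1}\big(12nd^2e^{-\delta^3d/8}\big)^j=o(1),
\]
because $\log n=o(d)$. We assume from now on that there is no such word, and that $E_1$ holds.

Let $y$ be $Rd$-sparse with $\|y\|_\infty=1$. Rounding its entries towards zero, sorting them, and padding with zeros gives a word of length $Rd$ with $1=|a_1|\ge|a_2|\ge\cdots$. Let $\sigma\coloneqq\sum_{t\le r}|a_t|\ge1$. Every prefix of this word has a proportion at most $\delta$ of bad steps, so summation by parts gives $\sum_{t\ \mathrm{bad}}|a_t|\le\delta\sum_t|a_t|$. Since $|\xi_t|\le3$ on $E_1$,
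\begin{equation}\label{eq:errors}
\sum_{t\le Rd}|a_t\xi_t|\le4\delta\sum_{t\le Rd}|a_t|\le44R\delta\sigma\le0.1\,\sigma.
\end{equation}
For $t\le r$ we have $\langle S_t,P_{t-1}\rangle=\|P_{t-1}\|_*$. As $P_{t-1}$ has rank at most $d/10$, we also have $a_t\Tr S_t\ge0.8\,d|a_t|$. Therefore
\[
\|P_t\|_*\ge\langle S_t,P_t\rangle\ge\|P_{t-1}\|_*+0.8|a_t|-|a_t\xi_t|.
\]
Next, $|\Tr\sgn(P_r)|\le d/10$, so that $\|H_r\|_*\ge\langle\sgn(P_r),H_r\rangle\ge\|P_r\|_*-0.1\,\sigma$. Finally, for $t>r$,
\[
\|H_t\|_*\ge\langle S_t,H_t\rangle\ge\|H_{t-1}\|_*-|a_t\xi_t|.
\]
Summing these inequalities and using eq.~\eqref{eq:errors}, we obtain $\|H_{Rd}\|_*\ge0.6\,\sigma$. The rounding errors $|\sigma(y)-\sigma|$ and $\|M(y)/\sqrt d-H_{Rd}\|_*$ are $O(R/d)$. Since $\sigma\ge1$, this proves $E_3$. \qed

\subsection{Proof of Lemma~\ref{lemma:select}}

We collect the points with sign $s=1$ first, then those with sign $s=-1$. Fix $s$, and let
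\[
\Delta\coloneqq s\sqrt{d/m}\,V,\qquad\Gamma\coloneqq\Id+\Delta,\qquad L'\coloneqq L/(1+\eps/2).
\]
The hypotheses give $\|\Delta\|_\op=O(\sqrt{d/m})=o(1)$ and $\|\Delta\|_F^2\le4L/(1+\eps)$.

\medskip\noindent
\textbf{The rule --}
Given a point $x$, write $\sqrt d\,x=\Gamma^{1/2}u$. The logarithm of the density of $\cN(0,\Gamma)$ with respect to $\cN(0,\Id)$, evaluated at $\sqrt d\,x$, is
\[
F(u)\coloneqq\tfrac12u^\top\Delta u-\tfrac12\log\det\Gamma.
\]
We keep $x$ with probability $\min(1,e^{F(u)-L'})$, and continue until $m/2$ points have been kept.

Let $g\sim\cN(0,\Id)$ and $w(u)\coloneqq e^{-(F(u)-L')_+}$, so that $\min(1,e^{F-L'})=e^{-L'}e^Fw$. A point is kept with probability $e^{-L'}\EE w(g)$. The vectors $u_1,\cdots,u_{m/2}$ attached to the kept points are i.i.d., with density $w/\EE w(g)$ with respect to $\cN(0,\Id)$. The variable $F(g)$ has mean $(1+o(1))\|\Delta\|_F^2/4$ and variance $\|\Delta\|_F^2/2\le2L$. By Chebyshev's inequality,
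\[
p\coloneqq\PP[F(g)>L']=O(1/L)=o(1).
\]
In particular $\EE w(g)\ge1-p\ge1/2$, and the expected number of points read is at most $me^{L'}\le ne^{L'-L}=o(n)$.

\medskip\noindent
\textbf{Removing the truncation --}
The density of $u_i$ is at most $2$, and it is at least $1$ on $\{F\le L'\}$. We can thus build i.i.d.\ pairs $(u_i,g_i)$ with $g_i\sim\cN(0,\Id)$ and $\PP[u_i\ne g_i]\le p$. We claim that
\begin{equation}\label{eq:coupling}
\frac1{\sqrt{md}}\Big\|\sum_{i\le m/2}(u_iu_i^\top-g_ig_i^\top)\Big\|_\op\to0\quad\text{in probability.}
\end{equation}
We first bound the mean. Gaussian integration by parts gives
\[
\EE[w(g)(gg^\top-\Id)]=\EE[\nabla w(g)\,g^\top]=-\Delta\,\EE\big[w(g)\mathbf 1\{F(g)>L'\}\,gg^\top\big].
\]
By the Cauchy--Schwarz inequality, the last expectation has operator norm at most $\sqrt{3p}$. The mean of the sum in eq.~\eqref{eq:coupling} therefore has norm $O(m\|\Delta\|_\op\sqrt p)=O(\sqrt{pmd})$.

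For the fluctuations, fix a unit vector $a$, and let $D_i\coloneqq\langle u_i,a\rangle^2-\langle g_i,a\rangle^2$. For every integer $q\ge2$,
\[
\EE|D_i|^q\le\sqrt p\,\big(\EE D_i^{2q}\big)^{1/2}\le\sqrt p\,C^qq!.
\]
Bernstein's inequality gives $|\sum_i(D_i-\EE D_i)|\le C(p^{1/4}\sqrt{md}+d)$ with probability at least $1-2e^{-3d}$. We take a union bound over a $(1/4)$-net of the sphere of size at most $9^d$. Since $p\to0$ and $d=o(m)$, eq.~\eqref{eq:coupling} follows.

\medskip\noindent
\textbf{Coupling with the GOE --}
Let $G\coloneqq(md/2)^{-1/2}\sum_{i\le m/2}(g_ig_i^\top-\Id)$. Since $m/d\to\infty$, the empirical spectral distribution of $G$ converges to the semicircle law on $[-2,2]$ \cite{BY88}. The standard bounds on the singular values of a Gaussian matrix \cite{DS01} give $\|G\|_\op\le2+o(1)$ with probability $1-o(1)$. Hence the ordered eigenvalues of $G$ are uniformly within $o(1)$ of the quantiles of the semicircle law, in probability. The same holds for a GOE matrix. Both laws are orthogonally invariant, so we can give the two matrices the same Haar-distributed eigenvectors. This produces a GOE matrix $Z_s$ with $\|G-Z_s\|_\op\to0$ in probability.

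The points of sign $s$ contribute
\[
\frac s{\sqrt m}\sum_{i:\,s_i=s}W_i=\frac s{\sqrt{md}}\Big[\frac m2\Delta+\Gamma^{1/2}\sum_{i\le m/2}(u_iu_i^\top-\Id)\,\Gamma^{1/2}\Big].
\]
By eq.~\eqref{eq:coupling} and $\|\Gamma-\Id\|_\op=o(1)$, this equals $V/2+sZ_s/\sqrt2$ up to an error vanishing in probability in operator norm. The constructions for the two signs are independent, so $Z\coloneqq(Z_1-Z_{-1})/\sqrt2$ is a GOE matrix with the required property. \qed

\subsection{Proof of Lemma~\ref{lemma:path}}

Let $X$ have the law of a GOE matrix conditioned to be positive semidefinite, and let $b\coloneqq\eps\theta/6$. With $Z$ independent of $X$, define the Ornstein--Uhlenbeck interpolation
\[
A_t\coloneqq e^{-t}(X+b\Id)+\sqrt{1-e^{-2t}}\,Z,\qquad t\in[0,\infty].
\]
Let $\pi_t$ be the law of $A_t$, let $D(t)\coloneqq\mathrm{KL}(\pi_t\,\|\,\gamma)$, and let $\cW$ be the quadratic Wasserstein distance for $\|\cdot\|_F$. We use three classical results, stated here for $\gamma$, whose variance is $2/d$ in each direction.
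\begin{itemize}
\item Caffarelli's theorem \cite{Caf00}: the measure $\gamma$ conditioned on a convex set of positive measure is the image of $\gamma$ under a $1$-Lipschitz map.
\item Talagrand's inequality \cite{Tal96}: $\cW(\pi,\gamma)^2\le(4/d)\,\mathrm{KL}(\pi\,\|\,\gamma)$ for every law $\pi$.
\item Entropy dissipation along the Ornstein--Uhlenbeck flow \cite{OV00}: $D(t)\le e^{-2t}D(0)$, and
\begin{equation}\label{eq:dissipation}
\cW(\pi_s,\pi_t)^2\le\frac2d\,(t-s)\big(D(s)-D(t)\big)\qquad\text{for }0\le s\le t<\infty.
\end{equation}
Indeed, if $I(t)\coloneqq\int\|\nabla\log(\mathrm d\pi_t/\mathrm d\gamma)\|_F^2\,\mathrm d\pi_t$, then $D'(t)=-(2/d)I(t)$, while the speed of $t\mapsto\pi_t$ for $\cW$ is at most $(2/d)\sqrt{I(t)}$. Eq.~\eqref{eq:dissipation} follows by the Cauchy--Schwarz inequality.
\end{itemize}

\noindent
\textbf{The initial entropy --}
By Proposition~\ref{prop:DM}, the law of $X$ has relative entropy $-\log\PP[Z\succeq0]=(\theta+o(1))d^2$ with respect to $\gamma$. Orthogonal invariance gives $\EE X=a\Id$ for some $a\ge0$. By Talagrand's inequality, $a^2d\le(4\theta+o(1))d$, so that $a\le2$. Accounting for the shift by $b\Id$,
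\begin{equation}\label{eq:D0}
D(0)=-\log\PP[Z\succeq0]+\frac{d^2}4(2ab+b^2)\le(\theta+2b)d^2=\Big(1+\frac\eps3\Big)\theta d^2.
\end{equation}

\noindent
\textbf{Choice of the spectra --}
We fix $h>0$ such that $e^{-h}b-3\sqrt{2h}\ge b/2$, and then $Q\ge2$ such that $e^{-2(Q-1)h}/(2h)\le\eps/3$. We set
\[
\ell_j\coloneqq\EE\lambda(A_{jh})\quad(0\le j\le Q),\qquad\ell_{Q+1}\coloneqq\EE\lambda(Z).
\]
By Caffarelli's theorem, $A_t$ is a $1$-Lipschitz function of a pair of independent GOE matrices. Gaussian concentration then gives, for every $1$-Lipschitz $f:\Sd\to\R$ and $z>0$,
\[
\PP\big[|f(A_t)-\EE f(A_t)|\ge z\big]\le2e^{-dz^2/4}.
\]
We apply this first to $f(A)=u^\top Au$, with $u$ in a $(1/4)$-net of the sphere. Since $\|\EE A_t\|_\op\le3$, we obtain $\EE\|A_t\|_\op\le C$, and so $\ell_j\in[-C,C]^d$. Applying it to each ordered eigenvalue gives
\begin{equation}\label{eq:rigidity}
\|\lambda(A_t)-\EE\lambda(A_t)\|_\infty\to0\quad\text{in probability.}
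\end{equation}

\noindent
\textbf{Properties $(a)$, $(b)$ and $(c)$ --}
Property $(a)$ is eq.~\eqref{eq:rigidity} for $t=\infty$. For $(b)$, note that $A_{jh}$ has the law of $e^{-h}A_{(j-1)h}+\sqrt{1-e^{-2h}}Z'$, with $Z'$ an independent GOE matrix. By orthogonal invariance of $Z'$, replacing $A_{(j-1)h}$ with $\Diag(\lambda(A_{(j-1)h}))$ does not change the law of the spectrum. Then $(b)$ follows from Weyl's inequality and from eq.~\eqref{eq:rigidity} at times $(j-1)h$ and $jh$. For $(c)$, we use $X\succeq0$ and $\EE\|Z\|_\op\le3$, which give $\EE\lambda_{\min}(A_h)\ge e^{-h}b-3\sqrt{2h}\ge b/2$.

\medskip\noindent
\textbf{Property $(d)$ --}
The Hoffman--Wielandt and Jensen inequalities give $\|\EE\lambda(A_s)-\EE\lambda(A_t)\|_2\le\cW(\pi_s,\pi_t)$. Since $e^{2h}-1\ge2h$, eq.~\eqref{eq:dissipation} yields, for $1\le j\le Q-1$,
\[
\frac d4\|v_j\|_2^2\le\frac d{8h}\,\cW\big(\pi_{(j-1)h},\pi_{(j+1)h}\big)^2\le\frac12\Big(D((j-1)h)-D((j+1)h)\Big).
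\]
The right-hand sides telescope, and their sum is at most $(D(0)+D(h))/2\le D(0)$. For $j=Q$, Talagrand's inequality gives
\[
\frac d4\|v_Q\|_2^2\le\frac d{8h}\,\cW\big(\pi_{(Q-1)h},\gamma\big)^2\le\frac{e^{-2(Q-1)h}}{2h}D(0)\le\frac\eps3D(0).
\]
By eq.~\eqref{eq:D0}, the total is at most $(1+\eps/3)^2\theta d^2\le(1+\eps)\theta d^2$.

\medskip\noindent
\textbf{Computing the spectra --}
The density of $X$ is log-concave, and explicit up to normalization. It can therefore be sampled within total variation distance $1/d$ in time $\mathrm{poly}(d)$ \cite{LV07}. By eq.~\eqref{eq:rigidity}, the spectra of $A_0,A_h,\cdots,A_{Qh}$ and $Z$, computed from a single sample of $(X,Z)$, approximate $\ell_0,\cdots,\ell_{Q+1}$ as required. \qed

\begin{thebibliography}{BMMP24}
\small

\bibitem[BAG97]{BAG97} G.~Ben Arous and A.~Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. \emph{Probab. Theory Related Fields}, 108, 1997.

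\bibitem[BDER16]{BDER16} S.~Bubeck, J.~Ding, R.~Eldan and M.~R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms}, 49, 2016.

\bibitem[BG13]{BG13} G.~Borot and A.~Guionnet. Asymptotic expansion of $\beta$ matrix models in the one-cut regime. \emph{Comm. Math. Phys.}, 317, 2013.

\bibitem[Bha97]{Bha97} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[BM23]{BM23} A.~S. Bandeira and A.~Maillard. Exact threshold for approximate ellipsoid fitting of random points. arXiv:2310.05787.

\bibitem[BMMP24]{BMMP24} A.~S. Bandeira, A.~Maillard, S.~Mendelson and E.~Paquette. Fitting an ellipsoid to a quadratic number of random points. \emph{ALEA}, 21, 2024. arXiv:2307.01181.

\bibitem[BY88]{BY88} Z.~D. Bai and Y.~Q. Yin. Convergence to the semicircle law. \emph{Ann. Probab.}, 16, 1988.

\bibitem[Caf00]{Caf00} L.~Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.

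\bibitem[CPTX26]{CPTX26} S.~de la Cerda, A.~Potechin, M.~Tulsiani and J.~Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.

\bibitem[DM08]{DM08} D.~S. Dean and S.~N. Majumdar. Extreme value statistics of eigenvalues of Gaussian random matrices. \emph{Phys. Rev. E}, 77:041108, 2008.

\bibitem[DS01]{DS01} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.

\bibitem[DT09]{DT09} D.~Donoho and J.~Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.}, 22, 2009.

\bibitem[F\"ol85]{Fol85} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Springer, 1985.

\bibitem[GL18]{GL18} D.~Gamarnik and Q.~Li. Finding a large submatrix of a Gaussian random matrix. \emph{Ann. Statist.}, 46, 2018.

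\bibitem[HJMR10]{HJMR10} P.~Harsha, R.~Jain, D.~McAllester and J.~Radhakrishnan. The communication complexity of correlation. \emph{IEEE Trans. Inform. Theory}, 56, 2010.

\bibitem[HKPX23]{HKPX23} J.-T. Hsieh, P.~Kothari, A.~Potechin and J.~Xu. Ellipsoid fitting up to a constant. In \emph{ICALP}, 2023.

\bibitem[KS26]{KS26} F.~Koehler and Y.~Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.

\bibitem[Leh13]{Leh13} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49, 2013.

\bibitem[Liv21]{Liv21} G.~Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d.\ random matrices via random rounding. \emph{J. Anal. Math.}, 145, 2021.

\bibitem[LV07]{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.

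\bibitem[MW26]{MW26} T.~Misiakiewicz and G.~G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

\bibitem[OV00]{OV00} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.

\bibitem[SCPW12]{SCPW12} J.~Saunderson, V.~Chandrasekaran, P.~Parrilo and A.~Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. \emph{SIAM J. Matrix Anal. Appl.}, 33, 2012.

\bibitem[SPW13]{SPW13} J.~Saunderson, P.~Parrilo and A.~Willsky. Diagonal and low-rank decompositions and fitting ellipsoids to random points. In \emph{IEEE Conference on Decision and Control}, 2013.

\bibitem[Tal96]{Tal96} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.

\bibitem[TW23]{TW23} M.~Tulsiani and J.~Wu. Ellipsoid fitting up to constant via empirical covariance estimation. arXiv:2307.10941.

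\end{thebibliography}

\end{document}
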